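# Robust Regression in Reproducing Kernel Banach Spaces without Uniform Convexity

Claude

*Autonomous unpublished manuscript*

We ask whether uniform convexity is needed for regression in a reproducing kernel Banach space to be robust with respect to the distribution. Up to renorming, it is needed for every scheme that minimizes a penalized risk, and for every Lipschitz rule. It is not needed in general. Replacing the duality map by a hysteresis operator gives schemes on nonreflexive spaces that are Hölder robust with exponent arbitrarily close to 1, and whose learning rates are governed by the usual $K$-functional. We characterize the spaces admitting robust rules and show that they lie strictly between the superreflexive spaces and the learnable ones.

## 1. Introduction

Regularized regression has been carried from Hilbert spaces to reproducing kernel Banach spaces (RKBSs) in [1–4] and elsewhere. Let $\mathcal B$ be a Banach space of real functions on a set $X$ whose evaluation functionals $K(\cdot,x)$ have norm at most 1. For a distribution $\rho$ on $Z=X\times[-1,1]$, put

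$$\mathcal E_\rho(f)=\int_Z(y-f(x))^2\,d\rho,\qquad G_\rho(f)=\int_Z(y-f(x))K(\cdot,x)\,d\rho. \tag{1}$$

Sheng and Ye [1] studied the minimizer $f^{(\rho)}$ of $\mathcal E_\rho(f)+(\lambda/q)\|f\|^q$. Their error analysis rests on one robustness estimate: if $\mathcal B$ is $q$-uniformly convex, then

$$\|f^{(\rho)}-f^{(\gamma)}\|\le\Big(\frac{C}{\lambda}\,\|G_\rho(f^{(\rho)})-G_\gamma(f^{(\rho)})\|\Big)^{1/(q-1)}. \tag{2}$$

For robustness in the Hilbert case, see [5].

Is uniform convexity necessary for robust learning? Several results suggest so. The duality map of a space is uniformly continuous on the unit sphere only if the dual is uniformly convex. Online learnability forces a uniformly convex regularizer to exist [6]. Even nontrivial Markov type has recently been shown to force a uniformly convex renorming [7].

We show that the answer is nevertheless negative, and that a counterexample can be neither a minimization scheme nor Lipschitz. We also show that robustness is a real restriction: some spaces are learnable at nearly the Hilbert rate but have no robust rule.

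Section 2 states the results, and Section 3 analyses the hysteresis operator. Robustness is proved in Section 4 and the learning rates in Section 5. Sections 6 and 7 contain the impossibility results.

The letters $c,C$ denote positive constants that may change from line to line, and $\varepsilon_i$ are independent uniform signs.

## 2. Notions and Results

### 2.1. The RKBSs

The proof of (2) uses no property of $X$, so we take the largest possible input set. Let $Y\ne\{0\}$ be a real Banach space, let $X$ be its closed unit ball, and let $\mathcal B=Y^*$. Thus $f(x)=\langle f,x\rangle$ and $K(\cdot,x)=x$. An RKBS in the sense of [1, 2] fits this description with $Y=\mathcal B^*$, its inputs forming a subset of $X$. We do not require reflexivity.

Distributions are Borel probability measures on $Z$ concentrated on separable sets. We write $f_\rho(x)=\mathbb E(y\mid x)$ for the regression function. For an i.i.d. sample $z$ of size $m$, the empirical measure is $\gamma_z$ and $\mathcal E_z=\mathcal E_{\gamma_z}$. As in [1], approximation is measured by

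$$D_q(f_\rho,\lambda)=\inf_{g\in\mathcal B}\big(\|g-f_\rho\|_{L^2(\rho_X)}^2+\lambda\|g\|^q\big).$$

**Example 1.** Let $\mathcal V$ be the space of continuous piecewise linear functions $u$ on $[0,1]$ with $u(0)=0$, and let $\operatorname{Var}u=\int_0^1|u'|$. For $1<p<2$, define

$$k(u,t)=\inf_{w\in\mathcal V}\Big(\|u-w\|_\infty+\frac{\operatorname{Var}w}{t}\Big),\qquad \|u\|=\Big(\int_0^\infty k(u,t)^p\,dt\Big)^{1/p}. \tag{3}$$

The completion $Y_p$ of $\mathcal V$ is a version of the interpolation spaces of Pisier and Xu [8].

We have $k(u,t)=\|u\|_\infty$ for $t\le1$ and $k(u,t)\le\operatorname{Var}u/t$. Hence $\|u\|_\infty\le\|u\|\le C\operatorname{Var}u$. The ramps rising from 0 to 1 on $[1-1/j,1]$ are therefore bounded in $Y_p$. They have no weak cluster point in $C[0,1]$, so $Y_p$ is not reflexive.

For $h>0$, the *stop operator* [9] sends $u\in\mathcal V$ to the function $s=S_hu\in\mathcal V$ that follows $u$ while confined to $[-h,h]$. Precisely, $s'=u'$, except that $s'=0$ when $s=h$ and $u'>0$, or when $s=-h$ and $u'<0$. We superpose these operators into one of Prandtl–Ishlinskii type:

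$$\langle\Psi(u),w\rangle=\int_0^\infty h^{p-3}\Big(\int_0^1S_hu\,dw\Big)dh,\qquad u,w\in\mathcal V. \tag{4}$$

**Proposition 2.** *Formula (4) extends to a map $\Psi:Y_p\to Y_p^*$ with $\Psi(0)=0$ and*

$$\|\Psi(u)-\Psi(v)\|\le C\|u-v\|^{p-1}, \tag{5}$$

$$\langle\Psi(u)-\Psi(v),u-v\rangle\ge0, \tag{6}$$

$$\langle\Psi(u),u\rangle\ge\tfrac18\|u\|^p. \tag{7}$$

### 2.2. Uniform Convexity and Robust Rules

A norm is *$q$-uniformly convex* if its modulus of convexity is at least $c\epsilon^q$. A space is *superreflexive* if it has an equivalent uniformly convex norm. This holds for $Y$ exactly when it holds for $Y^*$, and it implies reflexivity. The space $Y$ has *type $p$* if $\mathbb E\|\sum\varepsilon_iu_i\|^p\le C\sum\|u_i\|^p$ for all finite families. See [10] for these notions.

Put $r_m(Y)=\sup_{x_i\in X}\mathbb E\|m^{-1}\sum_{i\le m}\varepsilon_ix_i\|$. Symmetrization and contraction [11] give

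$$\mathbb E\sup_{\|f\|\le M}|\mathcal E_\rho(f)-\mathcal E_z(f)|\le CM^2r_m(Y),\qquad M\ge1. \tag{8}$$

The condition $r_m(Y)\to0$ is equivalent to having some type $p>1$. It is the condition for distribution-free learnability of the unit ball of $\mathcal B$; see [12].

Let $W$ be the Kantorovich distance for the metric $\|x-x'\|+|y-y'|$ on $Z$. A *rule* is a map $\mathcal A$ from distributions to $\mathcal B$. We call it:

- *$\epsilon$-accurate* if $\mathcal E_\rho(\mathcal A(\rho))\le\inf_{\|f\|\le1}\mathcal E_\rho(f)+\epsilon$ for all $\rho$;
- *robust* if it is uniformly continuous from $W$ to the norm, which is a uniform version of Hampel's requirement [13];
- *$\alpha$-robust*, where $0<\alpha\le1$, if $\|\mathcal A(\rho)-\mathcal A(\gamma)\|\le CW(\rho,\gamma)^\alpha$;
- *penalized* if $\mathcal A(\rho)$ always minimizes $\mathcal E_\rho+\Omega$ for one function $\Omega:\mathcal B\to\mathbb R\cup\{+\infty\}$, $\Omega\not\equiv+\infty$, which need not be convex.

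Since

$$\|G_\rho(f)-G_\gamma(f)\|\le(1+2\|f\|)\,W(\rho,\gamma), \tag{9}$$

estimate (2) provides $1/(q-1)$-robust penalized rules of every accuracy whenever $\mathcal B$ has an equivalent $q$-uniformly convex norm.

### 2.3. Main Results

In [1], the optimality condition expresses $f^{(\rho)}$ as the image of a multiple of $G_\rho(f^{(\rho)})$ under a duality map. Our scheme uses $\Psi$ in place of that map.

**Theorem 3.** *Let $1<p<2$, $q=p/(p-1)$ and $\lambda>0$, and let $\mathcal B$ be the nonreflexive space $Y_p^*$. The following hold with constants depending only on $p$.*

*(i) For every $\rho$, the equation*

$$f=\Psi\big(G_\rho(f)/\lambda\big) \tag{10}$$

*has exactly one solution $f^{(\rho)}$, and*

$$\mathcal E_\rho(f^{(\rho)})+c\lambda\|f^{(\rho)}\|^q\le\inf_{g\in\mathcal B}\big(\mathcal E_\rho(g)+C\lambda\|g\|^q\big). \tag{11}$$

*(ii) For all $\rho,\gamma$, with $\xi=G_\rho(f^{(\rho)})-G_\gamma(f^{(\rho)})$,*

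$$\|f^{(\rho)}-f^{(\gamma)}\|\le C\Big(\frac{\|\xi\|}{\lambda}\Big)^{1/(q-1)}+C\Big(\frac{\|\xi\|}{\lambda^2}\Big)^{1/(2q-3)}. \tag{12}$$

*(iii) Let $f_z=f^{(\gamma_z)}$, $0<\delta<1$ and $\tau=m^{-1/q}+\sqrt{\log(2/\delta)/m}$. If $\lambda\ge\tau$, then with confidence $1-\delta$,*

$$\|f_z-f_\rho\|_{L^2(\rho_X)}^2\le D_q(f_\rho,C\lambda)+C\tau^p\lambda^{1-p}. \tag{13}$$

**Theorem 4.** *For any $Y$ and $0<\alpha\le1$, the following are equivalent.*

*(a) There is a $1/16$-accurate $\alpha$-robust rule.*

*(b) For every $\epsilon>0$ there is an $\epsilon$-accurate $\alpha$-robust rule.*

*(c) There is a bounded $\alpha$-Hölder map $\psi$ from the unit sphere of $Y$ to $Y^*$ with $\langle\psi(x),x\rangle\ge1$.*

*They imply that $Y$ has type $1+\alpha$. The equivalence also holds for robust rules and bounded uniformly continuous $\psi$, and then it implies $r_m(Y)\to0$.*

**Theorem 5.** *Let $\mathcal A$ be a $1/16$-accurate rule.*

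*(i) If $\mathcal A$ is penalized and robust, then $\mathcal B$ is superreflexive. If it is penalized and $1/(q-1)$-robust, where $q\ge2$, then $\mathcal B$ has an equivalent $q$-uniformly convex norm.*

*(ii) If $\mathcal A$ is $1$-robust, penalized or not, then $\mathcal B$ is superreflexive.*

**Theorem 6.** *For every $0<\kappa<1/2$ there is a Banach space $Y$ with the following two properties. Least squares over the unit ball of $\mathcal B$ has expected excess risk $O(m^{-\kappa})$ relative to that ball, uniformly in $\rho$. No $1/16$-accurate rule is robust.*

Some comments are in order.

(i) By (9), (11) and (12), scheme (10) is $C\lambda$-accurate and $1/(2q-3)$-robust. Letting $q\downarrow2$, every exponent below 1 occurs on a nonreflexive space. Theorem 5(ii) shows that this range is sharp.

(ii) Theorem 5(i) is an exact converse of (2). It also shows that on $Y_p^*$ no penalty whatever gives an accurate robust rule.

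(iii) Proposition 2 and Theorem 4 give less explicit rules on $Y_p^*$ with the exponent $p-1=1/(q-1)$ of (2). This exponent is optimal. Indeed, a signed sum $u$ of $n$ disjoint unit tents has $k(u,t)\ge1/4$ for $t\le n$, so $Y_p$ has no type above $p$.

(iv) Bound (13) needs no covering number assumption. If $f_\rho\in\mathcal B$ and $\lambda=\tau$, it gives the rate $m^{-1/q}$.

(v) The impossibility proofs use only point masses. They therefore also apply to estimators of one fixed sample size, tested on constant samples.

(vi) We do not know whether a $1$-robust rule forces a $2$-uniformly convex renorming.

## 3. Hysteresis

Proposition 2 follows from two lemmas. The first is an inequality of the kind introduced by Young [14].

**Lemma 7.** *For $g,w\in\mathcal V$,*

$$\Big|\int_0^1g\,dw\Big|\le C\int_0^\infty k(g,t)\,k(w,t)\,dt.$$

*Proof.* Assume $g,w\neq0$. For $j\ge0$ put $a_j=k(g,2^j)$ and $b_j=k(w,2^j)$. Both sequences decrease to zero. Choose $g_j\in\mathcal V$ with $\|g-g_j\|_\infty\le2a_j$ and $\operatorname{Var}g_j\le2^{j+1}a_j$, and choose $w_j$ likewise. For $\phi,\chi\in\mathcal V$, integration by parts gives

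$$\Big|\int\phi\,d\chi\Big|\le\min\big\{\|\phi\|_\infty\operatorname{Var}\chi,\ 2\|\chi\|_\infty\operatorname{Var}\phi\big\}.$$

Let $I_j=\int g_j\,dw_j$. Then $|I_0|\le4a_0b_0$ and

$$|I_{j+1}-I_j|\le\Big|\int(g_{j+1}-g_j)\,dw_{j+1}\Big|+\Big|\int g_j\,d(w_{j+1}-w_j)\Big|\le32\cdot2^ja_jb_j.$$

Since $\operatorname{Var}w_j\le2\operatorname{Var}w$, the same bounds show that $I_j\to\int g\,dw$. Finally, $2^ja_jb_j\le2\int_{2^{j-1}}^{2^j}k(g,t)k(w,t)\,dt$. □

The second lemma combines classical estimates for the stop operator [9] with the nonlinear interpolation argument of [15].

**Lemma 8.** *For $u,v\in\mathcal V$ and $h,t>0$,*

$$\int_0^1S_hu\,du\ge h\operatorname{Var}(u-S_hu),\qquad\int_0^1(S_hu-S_hv)\,d(u-v)\ge0, \tag{14}$$

$$k(S_hu-S_hv,t)\le2\min\{h,\,k(u-v,t)\}. \tag{15}$$

*Proof.* Put $\pi_u=u-S_hu$. By definition, $\pi_u'\,S_hu=h|\pi_u'|$ almost everywhere. Hence

$$\int S_hu\,du=\tfrac12(S_hu(1))^2+h\operatorname{Var}\pi_u.$$

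Let $d=S_hu-S_hv$ and $\pi=\pi_u-\pi_v$, so that $u-v=d+\pi$. Because $|S_hu|,|S_hv|\le h$, we have $\pi'd\ge0$. Thus $\int d\,(u-v)'\ge d(1)^2/2$, which completes (14).

Where $d\ne0$,

$$|\pi'|+|d|'=\operatorname{sign}(d)\,(u-v)'\le|(u-v)'|.$$

Almost everywhere on $\{d=0\}$, the two outer expressions are equal. Integration gives $\operatorname{Var}\pi\le\operatorname{Var}(u-v)$.

Where $|\pi|>\|u-v\|_\infty$, the functions $d$ and $\pi$ have opposite signs, so $|\pi|$ cannot increase. Hence $\|\pi\|_\infty\le\|u-v\|_\infty$.

It follows that $S_h$ is 2-Lipschitz for both the variation and the uniform norm. Given a competitor $w$ for $k(u-v,t)$, use $S_h(v+w)-S_hv$ as a competitor for $k(d,t)$. This gives $k(d,t)\le2k(u-v,t)$. Also $k(d,t)\le\|d\|_\infty\le2h$. □

*Proof of Proposition 2.* Since $S_hu=hS_1(u/h)$, the integrand in (4) is continuous in $h$. For $1<p<2$ we have $\int_0^\infty h^{p-3}\min\{h,a\}\,dh=Ca^{p-1}$. Lemmas 7 and 8 and Hölder's inequality give

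$$\int_0^\infty h^{p-3}\Big|\int(S_hu-S_hv)\,dw\Big|\,dh\le C\int_0^\infty k(u-v,t)^{p-1}k(w,t)\,dt\le C\|u-v\|^{p-1}\|w\|.$$

So (4) converges, (5) holds, and $\Psi$ extends to $Y_p$ by continuity. Inequality (6) follows from (14).

For (7), let $u\in\mathcal V$ and $V(h)=\operatorname{Var}(u-S_hu)$. Then $k(u,t)\le h+V(h)/t$, so the set $\{t:k(u,t)>2h\}$ has measure at most $V(h)/h$. By the layer cake formula and (14),

$$\|u\|^p\le p2^p\int_0^\infty h^{p-2}V(h)\,dh\le8\langle\Psi(u),u\rangle.\qquad\square$$

## 4. Robustness

*Proof of Theorem 3(i) and (ii).* Define $J:L^2(\rho)\to Y_p$ by $Jr=\int r(x,y)\,x\,d\rho$. The substitution $r=y-f(x)$, $f=\Psi(Jr/\lambda)$ turns (10) into

$$r+J^*\Psi(Jr/\lambda)=y.$$

The second term is a continuous monotone map on a Hilbert space. By Minty's theorem [16], the identity plus such a map is bijective. So (10) has exactly one solution $f$.

Put $u=G_\rho(f)/\lambda$. For any $g\in\mathcal B$, convexity, (7) and Young's inequality for products give

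$$\mathcal E_\rho(g)-\mathcal E_\rho(f)\ge2\lambda\langle f-g,u\rangle\ge2\lambda\big(\tfrac18\|u\|^p-\|g\|\|u\|\big)\ge c\lambda\|u\|^p-C\lambda\|g\|^q.$$

By (5), $\|f\|^q\le C\|u\|^p$. This proves (11).

Now let $g=f^{(\gamma)}$ and $v=G_\gamma(g)/\lambda$. Then

$$\lambda(u-v)=\xi-\int(f-g)(x)\,x\,d\gamma. \tag{16}$$

Apply $f-g=\Psi(u)-\Psi(v)$ to (16). By (6),

$$\|f-g\|_{L^2(\gamma)}^2\le\|\xi\|\,\|f-g\|.$$

Taking norms in (16) and using (5), we obtain

$$c\lambda\|f-g\|^{q-1}\le\lambda\|u-v\|\le\|\xi\|+\big(\|\xi\|\,\|f-g\|\big)^{1/2}.$$

One of the two terms on the right is at least half the left side. The two cases give the two terms of (12). □

We shall use one elementary fact. A bounded $\alpha$-Hölder map on the unit sphere has an $\alpha$-Hölder extension that is positively homogeneous of degree $\alpha$. This follows from

$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\max\{\|u\|,\|v\|\}}. \tag{17}$$

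Given $\psi$ as in Theorem 4(c) and $\eta>0$, we also put

$$\psi_\eta(u)=\min\{1,\|u\|/\eta\}\,\psi(u/\|u\|),\qquad\psi_\eta(0)=0.$$

This map is bounded by $M=\sup\|\psi\|$ and satisfies $\langle\psi_\eta(u),u\rangle\ge\|u\|-\eta$. By (17), it is $\alpha$-Hölder, or uniformly continuous, when $\psi$ is.

The next lemma is the leave-one-out argument of stability theory [17].

**Lemma 9.** *If $\psi$ is $\alpha$-Hölder, then $Y$ has type $1+\alpha$. If $\psi$ is uniformly continuous, then $r_m(Y)\to0$. In particular, $Y_p$ has type $p$.*

*Proof.* Extend $\psi$ homogeneously of degree $\alpha$, and let $S=\sum\varepsilon_iu_i$. Since $S-\varepsilon_iu_i$ is independent of $\varepsilon_i$,

$$\mathbb E\|S\|^{1+\alpha}\le\mathbb E\langle\psi(S),S\rangle=\sum_i\mathbb E\langle\psi(S)-\psi(S-\varepsilon_iu_i),\varepsilon_iu_i\rangle\le C\sum_i\|u_i\|^{1+\alpha}.$$

The same computation for $\psi_\eta$ gives $r_m(Y)\le\eta+\omega_\eta(1/m)$, where $\omega_\eta$ is its modulus of continuity. For $Y_p$, take $\psi=8\Psi$. □

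*Proof of Theorem 4.* Clearly (b) implies (a).

Assume (a), and write $f_{x,y}=\mathcal A(\delta_{(x,y)})$. This is uniformly continuous on the bounded convex set $Z$, hence bounded. If $\|x\|=1$, some function in the unit ball fits $(x,y)$ exactly. Therefore

$$|f_{x,y}(x)-y|\le\tfrac14\qquad(\|x\|=1). \tag{18}$$

So $\psi(x)=2f_{x,1}$ satisfies (c).

Assume (c). Fix $\eta>0$, an integer $m$, and a finite $\eta$-net $A$ of $[-M-1,M+1]^m$ in the maximum metric. For $z\in Z^m$ and $a\in A$, put

$$g_a=\psi_\eta\Big(\frac1m\sum_ia_ix_i\Big).$$

Let $w$ minimize $\mathcal E_z(\sum_aw_ag_a)+\eta\sum_aw_a^2$ over probability vectors, and set $h_z=\sum_aw_ag_a$. The minimizer of this strongly convex quadratic program is Lipschitz in its coefficients. Hence $z\mapsto h_z$ is $\alpha$-Hölder, or uniformly continuous, and $\|h_z\|\le M$.

Let $u=G_{\gamma_z}(h_z)$, and choose $a\in A$ within $\eta$ of the residual vector $(y_i-h_z(x_i))_i$. Then $\langle g_a,u\rangle\ge\|u\|-(M+2)\eta$. First-order optimality of $w$ gives $\langle g_a-h_z,u\rangle\le\eta$. Thus, for $\|f\|\le1$,

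$$\mathcal E_z(h_z)-\mathcal E_z(f)\le2\langle f-h_z,u\rangle\le2(M+3)\eta.$$

Define $\mathcal A(\rho)=\mathbb E_{z\sim\rho^m}h_z$. By Jensen's inequality and (8), this rule has accuracy $2(M+3)\eta+CM^2r_m(Y)$, which is arbitrarily small by Lemma 9.

Finally, let $\omega$ be a concave modulus of continuity of $h_z$ for the sum metric on $Z^m$. Coupling the samples coordinatewise gives $\|\mathcal A(\rho)-\mathcal A(\gamma)\|\le\omega(mW(\rho,\gamma))$. This proves (b), and Lemma 9 gives the remaining assertions. □

## 5. Learning Rates

*Proof of Theorem 3(iii).* Put $e(f)=\mathcal E_\rho(f)-\mathcal E_z(f)$ and $\Delta=\sup_{\|f\|\le1}|e(f)|$. Lemma 9 gives $r_m(Y_p)\le Cm^{-1/q}$. By (8) and the bounded differences inequality, $\Delta\le C\tau$ with confidence $1-\delta$. We work on this event.

Along each line through the origin, $e$ is a quadratic polynomial. Hence

$$|e(f)-e(0)|\le2\Delta\,(\|f\|+\|f\|^2),\qquad f\in\mathcal B.$$

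Let $c$ be the constant in (11). Since $q>2$, Young's inequality bounds the right side by

$$c\lambda\|f\|^q+C\lambda\big[(\tau/\lambda)^{q/(q-1)}+(\tau/\lambda)^{q/(q-2)}\big].$$

As $\tau\le\lambda$, this is at most $c\lambda\|f\|^q+C\tau^p\lambda^{1-p}$.

Apply this bound to $f_z$ and to an arbitrary $g$, and use (11) for $\gamma_z$. We get

$$\mathcal E_\rho(f_z)\le\mathcal E_\rho(g)+C\lambda\|g\|^q+C\tau^p\lambda^{1-p}.$$

Subtracting $\mathcal E_\rho(f_\rho)$ and taking the infimum over $g$ gives (13). □

## 6. When Uniform Convexity Is Necessary

We use three classical theorems.

- If $Y$ carries a nonzero function with bounded support and uniformly continuous derivative, then $Y$ is superreflexive [18, Chapter V].
- (Pisier; see [10].) Let $1<p\le2$. If $\mathbb E\|\sum d_k\|^p\le C\sum\mathbb E\|d_k\|^p$ for all finite martingale difference sequences in $Y$, then $Y^*$ has an equivalent $p/(p-1)$-uniformly convex norm.
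- (James; see [10].) If $Y$ is not superreflexive, then for every $N$ there are $x_1,\dots,x_N\in X$ with

$$\operatorname{dist}\big(\operatorname{conv}\{x_i:i\le k\},\operatorname{conv}\{x_i:i>k\}\big)\ge\tfrac12,\qquad1\le k<N. \tag{19}$$

*Proof of Theorem 5(i).* Keep the notation $f_{x,y}$, and put

$$\Phi(x,y)=\min_f\big[(y-f(x))^2+\Omega(f)\big].$$

An increment of $\Phi$ lies between the corresponding increments of the loss at the two minimizers. These minimizers are bounded and uniformly continuous in $(x,y)$. Therefore

$$\partial_x\Phi=-2(y-f_{x,y}(x))f_{x,y},\qquad\partial_y\Phi=2(y-f_{x,y}(x)).$$

Let $b(x)=\Phi(x,1)-\Phi(x,0)$. It is Lipschitz on $X$, with uniformly continuous derivative in the interior. Integrating $\partial_y\Phi$ gives $b(0)=1$ and, by (18), $|b|\le1/2$ on the unit sphere.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0.6]$ and to 0 on $[0.9,\infty)$. Let $\varphi=\chi\circ b$ on $X$ and $\varphi=1$ elsewhere. Then $\varphi$ vanishes near 0 and has uniformly continuous derivative on $Y$. The first theorem above, applied to $1-\varphi$, gives superreflexivity.

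If the rule is $\alpha$-robust with $\alpha=1/(q-1)$, then $\varphi'$ is $\alpha$-Hölder. Put

$$H(u)=\int_0^\infty\varphi(u/t)\,t^\alpha\,dt.$$

Then $H(0)=0$ and $H(u)\ge\|u\|^{1+\alpha}/2$. The derivative $H'$ is positively homogeneous of degree $\alpha$ and $\alpha$-Hölder on the sphere, hence on $Y$. So

$$H(u+h)\le H(u)+\langle H'(u),h\rangle+C\|h\|^{1+\alpha}.$$

Summing along a martingale verifies Pisier's condition with $p=1+\alpha$. □

The next proof uses Ramsey's theorem in the manner of [19, 20], together with the logarithmic growth of triangular truncation [21].

*Proof of Theorem 5(ii).* By Theorem 4, $Y$ has type 2, and there is a Lipschitz map $\psi:Y\to Y^*$ with $\langle\psi(u),u\rangle\ge\|u\|^2$. Constants below depend only on $\psi$. Suppose that $Y$ is not superreflexive. Fix a large integer $d$, put $n=d^4$, and take a very long sequence satisfying (19).

For $I=\{i_1<\dots<i_{2n}\}$, put

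$$y_I=\frac1n\Big(\sum_{k\le n}x_{i_k}-\sum_{k>n}x_{i_k}\Big),\qquad\text{so that }\tfrac12\le\|y_I\|\le2.$$

Colour each $(2n+1)$-element set $T$ by the list $(\langle\psi(y_{T\setminus\{t\}}),x_t\rangle)_{t\in T}$, rounded to precision $n^{-2}$. By Ramsey's theorem, we may pass to a subsequence, renumbered $x_1,\dots,x_{10n}$, and find numbers $a_0,\dots,a_{2n}$ such that

$$|\langle\psi(y_I),x_t\rangle-a_k|\le n^{-2}\quad\text{if }t\notin I\text{ and }|\{i\in I:i<t\}|=k. \tag{20}$$

*Step 1: the sequence $a_k$ has a slope of order $1/n$.* Take $I=\{3,6,\dots,6n\}$. Moving its $k$th element one place in either direction changes $y_I$ by at most $2/n$. By (20), $\langle\psi(y_I),x_{3k}\rangle$ is within $C/n$ of both $a_k$ and $a_{k-1}$. Consequently,

$$|a_k-a_{k-1}|\le\frac Cn,\qquad\frac14\le\langle\psi(y_I),y_I\rangle\le\frac1n\sum_{k=1}^n(a_k-a_{n+k})+\frac Cn.$$

So the sequence varies by at least $1/10$ on $[0,n]$ or on $[n,2n]$. For large $d$ we can choose $k_0<k_1$ such that $[k_0,k_1+d]$ lies in one of these intervals and $|a_{k_1}-a_{k_0}|\ge1/20$. Then $k_1-k_0\ge cn$, and

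$$\beta=\frac{a_{k_1}-a_{k_0}}{k_1-k_0}$$

satisfies $|\beta|\ge c/n$. Telescoping gives, for $0\le l\le d$,

$$\frac1{k_1-k_0}\sum_{k_0\le k<k_1}(a_{k+l}-a_k)=l\beta+O(d^2/n^2). \tag{21}$$

*Step 2: a random perturbation.* Fix indices

$$2n<s_1<t_1<\dots<s_d<t_d<s_1'<\dots<s_d'\le8n.$$

For $k_0\le k<k_1$, let the random set $I_k$ consist of:

- the first $k$ indices;
- the last $2n-k-d$ indices;
- for each $j\le d$, the index $s_j$ if $\varepsilon_j=1$ and $s_j'$ otherwise.

The $d$ random elements carry the same sign in $y_{I_k}$. Thus

$$y_{I_k}=\bar y_k\pm\frac1{2n}\sum_j\varepsilon_j(x_{s_j}-x_{s_j'})$$

with $\bar y_k$ deterministic, and type 2 gives $\mathbb E\|y_{I_k}-\bar y_k\|^2\le Cd/n^2$.

Put $v=\sum_{i\ne j}\varepsilon_jx_{t_i}/(i-j)$. By Hilbert's inequality, the matrix $(1/(i-j))_{i\ne j}$ has operator norm at most $\pi$. Dominating the signs by standard Gaussians $g_i$ and comparing covariances gives

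$$\mathbb E\|v\|^2\le C\,\mathbb E\Big\|\sum_ig_ix_{t_i}\Big\|^2\le Cd.$$

Since $\mathbb Ev=0$,

$$|\mathbb E\langle\psi(y_{I_k}),v\rangle|=|\mathbb E\langle\psi(y_{I_k})-\psi(\bar y_k),v\rangle|\le Cd/n. \tag{22}$$

On the other hand, exactly $k+\sum_{j\le i}(1+\varepsilon_j)/2$ elements of $I_k$ precede $t_i$. By (20) and (21), the average of $\mathbb E\langle\psi(y_{I_k}),v\rangle$ over $k$ equals

$$\frac\beta2\sum_{j<i}\frac1{i-j}+O(d^4/n^2).$$

Its absolute value is at least $(cd\log d-C)/n$. For large $d$ this contradicts (22). □

## 7. Learning without Robustness

We construct slowly varying vectors on a finite graph that are nearly the divergence of a bounded flow. Summation by parts then rules out the map of Theorem 4(c).

The tree operators below go back to Pytlik and Szwarc [22]. Cheng and Wang [23] recently used related operators, with a change-of-root estimate, to place graphs of large girth in a superreflexive space. Our space cannot be superreflexive. We give the operators values in a copy of $Y_p$ on the circle, and pass from the tree to the graph by a different argument.

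Fix $r=1/(1-\kappa)<p<2$. Let $V$ be the vertex set of the cubic tree dual to the Farey tessellation, with distance $d$. The group $\mathrm{PSL}_2(\mathbb Z)$ acts transitively on $V$ with finite stabilizers.

**Lemma 10.** *There is a complex Banach space $E$ of type $p$ with an isometric action of $\mathrm{PSL}_2(\mathbb Z)$, an invariant vector $\mathbf 1\neq0$, and a bounded equivariant family $(\sigma_{vw})$ indexed by oriented edges, such that*

$$\sigma_{wv}=-\sigma_{vw},\qquad\sum_{w\sim v}\sigma_{vw}=\mathbf 1.$$

*Proof.* Consider complex step functions on the boundary circle, modulo finite sets. Norm them as in (3), with $\operatorname{Var}$ replaced by the uniform norm plus the sum of the absolute jumps. Let $E$ be the completion. Homeomorphisms of the circle act isometrically.

Given a finite partition into arcs, send a real step function with values $a_1,\dots,a_l$ to the path interpolating $0,a_1,\dots,a_l$ at equally spaced nodes. The two notions of variation agree within a factor 3. In both infima defining $k$, sampling lets us restrict to competitors adapted to the partition. So the two norms agree within a factor 3. Taking real and imaginary parts, $E$ has type $p$ by Lemma 9.

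The common side of the triangles $v,w$ cuts off an arc $A_{vw}$ on the side of $w$. The arcs $A_{vw}$ and $A_{wv}$ are complementary, and the three arcs at $v$ partition the circle. Take $\sigma_{vw}=\mathbf 1-2\cdot1_{A_{vw}}$. □

Choose an end of the tree. For finitely supported $\xi:V\to E$, let $P\xi$ be obtained by moving every value one step towards that end and adding values that meet. Then $P$ has norm at most 1 on $\ell_1(V;E)$ and at most $\sqrt2$ on $\ell_2(V;E)$. For $|\zeta|<1$, $0<\eta\le1/8$ and $0\le b\le1-4\eta$, put

$$R_\zeta\xi=\sum_{j\ge0}\zeta^jP^j\xi,\qquad M_b(\xi)^2=\frac1{2\pi}\int_0^{2\pi}\|R_{b+\eta e^{i\theta}}\xi\|_2^2\,d\theta.$$

**Lemma 11.** *Let $\xi$ be supported on at most $N$ vertices.*

*(a) If $|\zeta|\le1-2\eta$, then $\|\xi\|_2/3\le\|R_\zeta\xi\|_2\le\sqrt N\|\xi\|_2/(2\eta)$.*

*(b) If $|\zeta-b|=\eta$, changing the end changes $\|R_\zeta\xi\|_2$ by a factor of at most 5.*

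*(c) If $s=|b-b'|\le\eta$, then $M_{b'}(\xi)^2\le3\,(3N/\eta^2)^{2s/\eta}M_b(\xi)^2$.*

*Proof.* For (a), use $\xi=(1-\zeta P)R_\zeta\xi$ and $\|P^j\xi\|_2\le\|\xi\|_1\le\sqrt N\|\xi\|_2$.

For (b), consider the line joining the two ends. Off this line, the two versions of $R_\zeta\xi$ coincide. Move each value of $\xi$ to the nearest vertex of the line, multiplying it by $\zeta$ at every step, and call the resulting sequence $a$. On the line, the two versions are $(1-\zeta T^{-1})^{-1}a$ and $(1-\zeta T)^{-1}a$, where $T$ is the shift. Now

$$(1-\zeta T)^{-1}(1-\zeta T^{-1})=-\zeta T^{-1}+(1-\zeta^2)\sum_{j\ge0}\zeta^jT^j.$$

On $\ell_2(\mathbb Z;E)$, this operator has norm at most $1+2|1-\zeta|/(1-|\zeta|)\le5$.

For (c), let $\mu(t)$ be the mean of the subharmonic function $\|R_\zeta\xi\|_2^2$ on $|\zeta-b|=t$. Majorize this function by its Poisson integral on the disc of radius $\eta+s$ about $b$. Harnack's inequality gives $M_{b'}(\xi)^2\le3\mu(\eta+s)$.

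Apply the three circles theorem to the $L^2$-valued holomorphic map $t\mapsto(R_{b+te^{i\theta}}\xi)_\theta$. It shows that $\log\mu(t)$ is convex in $\log t$. By (a), $\mu(2\eta)\le(3N/\eta^2)\mu(\eta)$. Since $\log_2(1+s/\eta)\le2s/\eta$, the claim follows. □

**Lemma 12.** *There are an integer $n\ge4$ and constants $c,C$, depending only on $p$ and $r$, with the following property. For each $0<\eta\le1/8$ there is a vector space with a quasi-norm $Q$ satisfying*

$$\mathbb E\,Q\Big(\sum_{i\le n}\varepsilon_ix_i\Big)^2\le n^{2/r-1}\sum_{i\le n}Q(x_i)^2. \tag{23}$$

*It contains vectors $F_v$ and $U_{vw}=-U_{wv}$, indexed by the vertices and oriented edges of a finite cubic graph, such that for $v\sim w$,*

$$Q(F_v)\ge c,\qquad Q(U_{vw})\le C,\qquad Q(F_v-F_w)+Q\Big(F_v-\sum_{u\sim v}U_{vu}\Big)\le C\sqrt\eta. \tag{24}$$

*Proof.* We fix $n$ in Step 3. The constants occurring before that choice depend on neither $n$ nor $\eta$.

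*Step 1: parameters.* Put $b_0=1-4\eta$ and

$$b_{k+1}=\max\Big\{0,\ b_k-\frac{\eta}{2\log_2(3n^{k+2}/\eta^2)}\Big\}.$$

The harmonic series diverges, so there is a first $k_*$ with $b_{k_*}=0$. By Lemma 11(c), $M_{b_k}$ and $M_{b_{k+1}}$ agree within a factor $\sqrt6$ on functions supported on at most $n^{k+2}$ vertices.

Put $N=n^{k_*+2}$. Choose $\ell$ with $(1-2\eta)^\ell\sqrt N/(2\eta)\le1/6$, and let $R_\zeta^\ell=\sum_{j\le\ell}\zeta^jP^j$. If $\xi$ is supported on at most $N$ vertices and $|\zeta|\le1-2\eta$, the omitted tail has norm at most $\|\xi\|_2/6$. By Lemma 11(a),

$$\tfrac12\|R_\zeta\xi\|_2\le\|R^\ell_\zeta\xi\|_2\le\tfrac32\|R_\zeta\xi\|_2. \tag{25}$$

By residual finiteness, $\mathrm{PSL}_2(\mathbb Z)$ has a normal subgroup $\Gamma$ of finite index whose nontrivial elements move every vertex by more than $2\ell N$. Our graph is the quotient of the tree by $\Gamma$. Our vector space consists of the $\Gamma$-equivariant functions $x:V\to E$. Supports of such functions are counted in orbits, and $\|x\|_2^2$ is the sum of $\|x(v)\|^2$ over the orbits.

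*Step 2: local norms.* Let $S$ be a set of at most $N$ orbits. A *lift* of $S$ is a set of representatives such that $d(v,gw)>2\ell$ for all its elements $v,w$ and all $g\in\Gamma\setminus\{1\}$.

Lifts exist. Join two orbits of $S$ when their distance is at most $2\ell$, and call the components *clusters*. In each cluster, choose representatives along a spanning tree so that joined ones are within $2\ell$. If $d(v,gw)\le2\ell$, then $v,w$ belong to one cluster and $d(w,gw)\le2\ell N$. Hence $g=1$.

In any lift, joined orbits have representatives within $2\ell$. So two lifts differ on each cluster by a single element of $\Gamma$.

Let $\xi$ be the restriction of $x$ to a lift of its support. The images under $R_\zeta^\ell$ of its different clusters have disjoint supports. Apply (25) and Lemma 11(b) to each cluster, and then (25) to $\xi$. This shows that changing the lift and the end changes $M_b(\xi)$ by a factor of at most 45.

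Fix an end, and a lift of every such $S$. Define $|x|_k=M_{b_k}(\xi)$ for $k<k_*$ and supports of size at most $N$. For $k\ge k_*$, define $|x|_k=\|x\|_2$ for all $x$. Note that $M_0(\xi)$ is within a factor 3 of $\|x\|_2$. We obtain two properties.

- **(A)** If $x$ is supported on at most $n^{k+2}$ orbits, then $|x|_k$ and $|x|_{k+1}$ agree within an absolute factor.
- **(B)** On functions supported in a fixed set of at most $n^{k+2}$ orbits, $|\cdot|_k$ agrees within an absolute factor with the norm of a subspace of an $E$-valued $L^2$ space.

For (B), use one lift of the whole set, which restricts to a lift of every subset.

*Step 3: gluing.* For a constant $\Lambda\ge2$, define

$$Q(x)^2=\inf\sum_{k\ge0}\Lambda^{2k}|x_k|_k^2.$$

The infimum is over finite decompositions $x=\sum x_k$ in which $x_k$ is supported on at most $n^{k+1}$ orbits. Lemma 11(a) and the Cauchy–Schwarz inequality give $Q(x)\ge c\|x\|_2$.

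Suppose that $x$ is supported on at most $n$ orbits. Given a decomposition, put $t_k=x-\sum_{j<k}x_j$. The functions $t_k$, $x_k$ and $t_{k+1}$ are supported in a common set of at most $n^{k+2}$ orbits. By (A) and (B), there is an absolute $C_0\ge1$ with

$$|t_k|_k\le C_0\big(|x_k|_k+|t_{k+1}|_{k+1}\big).$$

Since $t_k=0$ for large $k$, iteration gives $|x|_0\le\sum C_0^{k+1}|x_k|_k$. Take $\Lambda=2C_0$. Then

$$c|x|_0\le Q(x)\le|x|_0\qquad\text{for supports of size at most }n. \tag{26}$$

Next, decompose $n$ arbitrary vectors as $x_i=\sum_kx_{i,k}$. The function $\sum_i\varepsilon_ix_{i,k}$ is admissible at level $k+1$. By (A), (B), the type of $E$ and Kahane's inequality,

$$\mathbb E\Big|\sum_i\varepsilon_ix_{i,k}\Big|_{k+1}^2\le Cn^{2/p-1}\sum_i|x_{i,k}|_k^2.$$

Summing over $k$ gives (23) with the factor $C\Lambda^2n^{2/p-1}$. Since $r<p$, we can fix $n$ so large that this is at most $n^{2/r-1}$. Inequality (23) with only two nonzero vectors shows that $Q$ is a quasi-norm, with constant independent of $\eta$.

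*Step 4: the vectors.* Let $[v,a]$ be the equivariant function supported on the orbit of $v$ with value $a$ at $v$. On the circle $|\zeta-b_0|=\eta$, we have $3\eta\le1-|\zeta|\le|1-\zeta|\le5\eta$. Also $\|R_\zeta(a\delta_v)\|_2^2=\|a\|^2/(1-|\zeta|^2)$.

If $w\sim v$ and the end lies beyond $w$, then

$$R_\zeta(a\delta_v-a\delta_w)=a\delta_v+(\zeta-1)R_\zeta(a\delta_w).$$

By Step 2 and (26), it follows that

$$c\|a\|\le\sqrt\eta\,Q([v,a])\le C\|a\|,\qquad Q([v,a]-[w,a])\le C\|a\|. \tag{27}$$

Set

$$F_v=\sqrt\eta\,[v,\mathbf 1],\qquad U_{vw}=\tfrac12\sqrt\eta\,\big([v,\sigma_{vw}]+[w,\sigma_{vw}]\big).$$

By equivariance, these depend only on the vertex and oriented edge of the quotient graph. Lemma 10 gives $U_{wv}=-U_{vw}$ and

$$F_v-\sum_{w\sim v}U_{vw}=\tfrac12\sqrt\eta\sum_{w\sim v}\big([v,\sigma_{vw}]-[w,\sigma_{vw}]\big).$$

Now (24) follows from (27). □

**Lemma 13** (Kalton [24]). *Let $Q$ be a quasi-norm and $r>1$. Suppose that $\mathbb EQ(\sum_{i\le m}\varepsilon_ix_i)\le Cm^{1/r}$ for all $m$ whenever $Q(x_i)\le1$. Then $Q$ is equivalent to a norm.*

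*Proof.* By the Aoki–Rolewicz theorem, we may assume that $Q^s$ is subadditive for some $s>0$. Let $\beta_j$ be the supremum of $Q(2^{-j}\sum_{i\le2^j}x_i)$ over $Q(x_i)\le1$.

Given such vectors, choose signs, at most half of them negative, with $Q(\sum\varepsilon_ix_i)\le C2^{j/r}$. The identity $\sum x_i=\sum\varepsilon_ix_i+2\sum_{\varepsilon_i=-1}x_i$ gives

$$\beta_j^s\le\beta_{j-1}^s+\big(C2^{j(1/r-1)}\big)^s.$$

So $(\beta_j)$ is bounded. The convex hull of the unit ball is therefore bounded, and its gauge is the required norm. □

*Proof of Theorem 6.* Take the spaces of Lemma 12 for a sequence $\eta\to0$, regarded as real spaces. Give their algebraic direct sum the $\ell_2$-sum quasi-norm, which again satisfies (23). Iterating over blocks gives (23) with $n^j$ in place of $n$. After padding with zeros, the hypothesis of Lemma 13 holds for every $m$.

Let $Y$ be the completion under the resulting norm. Then $r_m(Y)\le Cm^{1/r-1}=Cm^{-\kappa}$, and (8) gives the stated learning rate.

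Suppose that a robust $1/16$-accurate rule exists, and take $\psi$ from Theorem 4. In the summand with parameter $\eta$, put $g_v=\psi(F_v/\|F_v\|)$. By (24) and uniform continuity, $\max_{v\sim w}\|g_v-g_w\|\to0$ as $\eta\to0$. Average over the vertices of the finite graph and use $U_{wv}=-U_{vw}$:

$$c\le\operatorname*{avg}_v\langle g_v,F_v\rangle=\frac12\operatorname*{avg}_v\sum_{w\sim v}\langle g_v-g_w,U_{vw}\rangle+O(\sqrt\eta).$$

The right side tends to zero, a contradiction. □
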